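# Probes Wear Out: Tight Probe Complexity of Age-of-Intelligence Synchronization under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A device that caches a learned model can time its refreshes by comparing successive server models on a fixed set of unlabeled probes. The KL-aware policy of Wan et al. uses this idea to keep the *Age of Intelligence* (AoInt) below a tolerance $\Gamma$ in every round, provided that the models are independent of the probes. We determine how many probes this guarantee needs when the trainer can see the refresh times. For $H$ rounds, KL variation $W$, and $R$ allowed refreshes, the answer over a wide parameter range is
$$\Theta\big(W^{1/2}\,\Gamma^{-5/4}\,\log^{1/4}(H/R)\big).$$
The lower bound covers all randomized policies, and a new multi-clock policy matches it up to a constant factor. At unit variation and the cost-optimal tolerance, the probe complexity is $\Theta(H^{5/8}\log^{1/4}H)$. The KL-aware policy then needs $\Omega(H)$ probes, although $O(H^{1/2}\log H)$ suffice for it without feedback.

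## 1 Introduction

Edge devices often act on a cached copy of a model that a server keeps revising. Downloads are costly, so a device should refresh only when the revisions matter to its decisions. Elapsed time, the basis of Age of Information [2], does not tell it when that is. Wan, Hosseinalipour, Chakareski, and Shi [1] therefore measure staleness by AoInt, a difference in attainable utility. Their policy KL-AoIntSync accumulates the KL changes observed on $M$ probes, which the client supplies once. It keeps AoInt below $\Gamma$ with $O(W/\Gamma)$ refreshes, giving joint cost $O(\sqrt{cHW})$ at refresh price $c$. Usami [3] proves that this square-root order is optimal for tracking with exactly observed distances.

The remaining resource is the probe set. The analysis in [1] assumes that each model pair is independent of the probes. However, refresh times are functions of the probes, and any trainer that learns from deployed devices is influenced by them. Each refresh can thus reveal something about where the probes lie, and later models can drift where no probe is watching.

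Reuse of a sample under feedback is the subject of adaptive data analysis [4]. Answering $k$ adaptive queries requires $\Omega(\sqrt k)$ samples [5, 6]. The sparse vector technique [8, 9] handles $k$ threshold crossings among $H$ queries with $\widetilde O(\sqrt k\log H)$ samples at constant accuracy. Gribelyuk et al. [10] obtain $\widetilde O(\sqrt k/\alpha+\alpha^{-2})$ at accuracy $\alpha$. With $k=W/\Gamma$ and $\alpha=\Gamma$, this is $\widetilde O(W^{1/2}\Gamma^{-3/2}+\Gamma^{-2})$. Cohen et al. [11] show that a differentially private threshold monitor needs error $\Omega(\log H)$. These results do not determine the answer here, where the queries have a KL path budget, false alarms are allowed, and privacy is not required.

We make three contributions. First, we show that feedback defeats KL-AoIntSync even with very many probes. Second, we prove that every policy needs $\Omega(W^{1/2}\Gamma^{-5/4}\log^{1/4}(H/R))$ probes. Third, we give a policy that attains this bound, including the fractional power of the logarithm. Table 1 illustrates the results.

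| Trainer | Policy | Probes |
|---|---|---|
| No feedback | KL-AoIntSync | $O(H^{1/2}\log H)$ |
| Sees refresh times | KL-AoIntSync | $\Omega(H)$ |
| Sees refresh times | Best possible | $\Theta(H^{5/8}\log^{1/4}H)$ |

*Table 1: Probe requirements for $W=1$, $\Gamma=H^{-1/2}$, and $R=C\sqrt H$, with $C$ a large constant.*

The lower bound borrows one-time pads from [5], fingerprinting scores from [6, 7], and geometrically shrinking time scales from [11]. Its new step is to fingerprint on all time scales at once. The upper bound draws on leave-one-out stability [12, 13], bounded noise [14], and Fisher information as a measure of leakage [15]. Its new step is a family of clocks whose leakage can be charged to KL variation. All proofs are given in full.

## 2 Problem Formulation and Probe Complexity

We consider one device over rounds $1,\dots,T$ and put $H=T-1$. Contexts, outcomes, and actions form finite sets. Contexts have an unknown distribution $\mu$. A model $\theta$ gives a full-support prediction $p_\theta(\cdot\mid s)$, and the utility $h(a,y)\in[0,1]$ is known. The device starts with $\theta_1$. In round $t\ge2$ it may install the server model $\theta_t$ before acting. Let $\tau_t$ be the index of the model it holds after this decision.

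**Assumption 2.1 (Feedback).** The policy sees i.i.d. probes $s_1,\dots,s_M\sim\mu$ and the models $\theta_1,\dots,\theta_t$, and may use private randomness. The trainer chooses $\theta_t$ from $\mu$, its own randomness, and the earlier refresh decisions.

Thus the probes and all statistics computed from them are hidden from the trainer. A trainer that ignores the refresh decisions is *oblivious*.

**Definition 2.1 (AoInt and KL Variation [1]).** Let $V(\theta)=\mathbb E_{s\sim\mu}\max_a\mathbb E_{y\sim p_\theta(\cdot\mid s)}h(a,y)$ and $\mathrm{AoInt}_t=V(\theta_t)-V(\theta_{\tau_t})$. Put
$$\widehat C_t=\Big(\frac1{2M}\sum_{j=1}^M D_{\rm KL}\big(p_{\theta_t}(\cdot\mid s_j)\,\|\,p_{\theta_{t-1}}(\cdot\mid s_j)\big)\Big)^{1/2},\qquad W_t=\sum_{r=2}^t\widehat C_r .$$

As in [1], the variation budget $W$ refers to this empirical quantity. Round $t\le T$ is *within budget* if $W_t\le W$. These rounds form an initial segment, which the policy can recognize.

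**Definition 2.2 (Fresh Policy).** A policy is $(\Gamma,R,\delta)$-*fresh* if, for every $\mu$ and every trainer:

1. with probability at least $1-\delta$, all rounds within budget have $|\mathrm{AoInt}_t|\le\Gamma$;
2. the expected number of refreshes within budget is at most $R$.

Write $d_t(s)$ for the total variation distance between the predictions of $\theta_t$ and $\theta_{t-1}$ at $s$. Write $f_t(s)$ for the same distance between $\theta_t$ and $\theta_{\tau_t}$. Bounded utilities, the triangle inequality, and Pinsker's inequality give
$$|\mathrm{AoInt}_t|\le\mathbb E_\mu f_t,\qquad f_t\le\min\Big\{1,\sum_{r=\tau_t+1}^td_r\Big\},\qquad \frac1M\sum_jd_t(s_j)^2\le\widehat C_t^{\,2}.\tag{1}$$

KL-AoIntSync with inflation factor $\kappa$ refreshes when the sum of $\kappa\widehat C_r$ since the last refresh exceeds $\Gamma$. Without feedback it needs few probes.

**Proposition 2.1 (Oblivious Baseline).** If $M\ge8\Gamma^{-1}\ln(T^2/\delta)$, then KL-AoIntSync with $\kappa=2$ is $(\Gamma,2W/\Gamma,\delta)$-fresh against oblivious trainers.

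*Proof.* Each refresh consumes variation more than $\Gamma/2$. By (1), the probe average of $f_t$ never exceeds $\Gamma/2$. If a fixed model pair has mean distance above $\Gamma$, its probe average is at most $\Gamma/2$ with probability at most $e^{-M\Gamma/8}$, by the Chernoff bound. There are at most $T^2$ pairs. ∎

In the rest of the paper,
$$\Lambda:=\ln(H/R),\qquad M^*:=W^{1/2}\,\Gamma^{-5/4}\,\Lambda^{1/4}.$$

## 3 Lower Bounds

Both lower bounds use binary outcomes and actions, with $h(1,y)=y$ and $h(0,y)=1/2$. The distribution $\mu$ spreads mass $p\le1/2$ evenly over $N$ contexts, called *cells*, and puts the rest on a context $s_0$. Cell $i$ has a state $b_{i,t}\in\{\pm1\}$, initially $-1$. The model predicts outcome 1 with probability $1/2+b_{i,t}/4$ at cell $i$, and with probability $3/4$ at $s_0$. If $\widehat\mu$ is the empirical distribution of the probes, then
$$\mathrm{AoInt}_t=\tfrac14\big(\mu\{i:b_{i,t}=1\}-\mu\{i:b_{i,\tau_t}=1\}\big),\qquad \widehat C_t^{\,2}=\tfrac{\ln3}4\,\widehat\mu\{i:b_{i,t}\ne b_{i,t-1}\}.\tag{2}$$
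A cell is *probed* if some probe equals it.

### 3.1 The KL-Aware Policy

**Proposition 3.1 (Scanning Attack).** Let $\Gamma\le1/400$ and $1\le W\le\Gamma H$. There is an absolute constant $c_0>0$ such that, if
$$1/\Gamma\le M\le c_0\min\{W/\Gamma^2,\ (H/\Gamma^2)^{2/3}\},$$
then KL-AoIntSync is not $(\Gamma,R,1/2)$-fresh for any $\kappa\ge1$ and any $R$.

The trainer tests one cell at a time and then changes all the cells that caused no refresh.

*Proof.* Take $N=\lceil64\Gamma M\rceil$ cells of mass $1/M$. For each cell in turn, flip its state in $2\lceil\Gamma\sqrt M\rceil$ consecutive rounds. By (2), each flip has $\widehat C_t>1/(2\sqrt M)$ if the cell is probed, and $\widehat C_t=0$ otherwise. So a refresh occurs during the test exactly when the cell is probed. Finally, set all unprobed cells to $+1$. This causes no refresh.

Each cell is unprobed with probability at least $1/3$, and these events are negatively correlated. By Chebyshev's inequality, at least $N/6$ cells are unprobed, except with probability $9/N<0.15$. The cached model has at most one cell in state $+1$, so the final AoInt is then at least $(N/6-1)/(4M)>\Gamma$.

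For small $c_0$, the attack takes at most $130(\Gamma^2M^{3/2}+\Gamma M)+1\le H$ rounds. By Jensen's inequality, its expected variation is at most $130(\Gamma^2M+\Gamma\sqrt M)\le W/4$. Hence a violation occurs within budget with probability at least $0.6$. ∎

### 3.2 Arbitrary Policies

A general policy can blur its responses and inspect the model away from the probes. To handle it, we use the following form of the fingerprinting identity [6, 7].

**Lemma 3.1 (Score Identity).** Let $\xi$ be uniform on $(0,1)$. Given $\xi$, let $x_1,\dots,x_m$ be independent Bernoulli$(\xi^2)$ variables, and put
$$\chi_i=\frac{2(x_i-\xi^2)}{\xi(1+\xi)}.$$
Then $\mathbb E[\chi_i\mid\xi]=0$, $\mathbb E[\chi_i^2\mid\xi]\le4$, and $\mathbb E[\chi_i\mathbf 1\{\chi_i>\sigma\}]\le4/\sigma^2$ for $\sigma>0$. Every $g:\{0,1\}^m\to\mathbb R$ satisfies
$$\mathbb E\,g(x)=g(0)+\mathbb E\Big[g(x)\sum_i\chi_i\Big].$$

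*Proof.* The conditional mean is zero and the conditional variance is $4(1-\xi)/(1+\xi)$. A positive score requires $x_i=1$ and is at most $2/\xi$. So the tail expectation is at most $\int_0^{2/\sigma}2\xi\,d\xi$. Let $G(\xi)=\mathbb E[g\mid\xi]$. Differentiating the product law gives $\mathbb E[g\sum_i\chi_i\mid\xi]=(1-\xi)G'(\xi)$. Integration by parts gives the identity. ∎

**Theorem 3.1 (Probe Lower Bound).** Suppose that
$$\Gamma\le1/400,\qquad R\ge W/\Gamma,\qquad 21\le\Lambda\le\big(W/(30\sqrt\Gamma)\big)^{1/4}.\tag{3}$$
There is a two-class softmax family on which every $(\Gamma,R,1/2)$-fresh policy uses $M\ge c_1M^*$ probes, where $c_1>0$ is an absolute constant.

The trainer delivers a harmful change in $J\asymp\Lambda$ pieces, at an accelerating random pace. This costs variation about $\sqrt{J\Gamma}$, so it can be repeated $k\asymp W/\sqrt{J\Gamma}$ times. Each resulting refresh points to one piece, which contains only a fraction $O(1/J)$ of the cells. The trainer can therefore expose about $\sqrt{kJ}$ probes, and the policy needs $\Gamma M\gtrsim\sqrt{kJ}$.

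*Proof.* Set
$$p=200\Gamma,\quad J=\lfloor\Lambda/2\rfloor,\quad k=\Big\lfloor\frac{W}{100\sqrt{Jp}}\Big\rfloor,\quad N=4Jk,\quad\sigma=10\sqrt{k/J}.$$
Also set $\eta_0=100k/H$ and $\eta_j=3^{j-J}$ for $1\le j\le J$. Condition (3) implies
$$J\ge10,\qquad J^3\le k\le R,\qquad 3^J\le H/(10^4R),\qquad\eta_0\le3^{-J}.\tag{4}$$
Suppose that a fresh policy has $n:=pM\le\sqrt{kJ}/500$. We derive a contradiction, which proves the theorem because $\sqrt{kJ}/p=\Omega(M^*)$. We may assume that the policy never refreshes outside the budget.

*Step 1: hiding the unprobed cells.* The context space is $\{s_0\}\cup([N]\times\{\pm1\}^T)$. Cell $i$ is the context $(i,\omega_i)$, where the keys $\omega_i$ are independent and uniform. Freshness holds for every choice of keys, so its two conditions also hold on average over the keys.

Give $s_0$ the feature vector $\mathbf e_0$ and give $(i,\omega)$ the feature vector $\mathbf e_i\otimes\omega$, in dimension $NT+1$. The logit of outcome 1 is the inner product of the features with
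$$\theta_t=\ln3\cdot\Big(\mathbf e_0+\sum_ib_{i,t}\,\omega_{i,t}\ \mathbf e_i\otimes\mathbf e_t\Big).$$
On the support of $\mu$, this gives the predictions described above.

The trainer will choose the states without using the keys. Let $\mathcal P$ be the set of probed cells, so $\mathbb E|\mathcal P|\le n$. For $i\notin\mathcal P$, the published sign $b_{i,t}\omega_{i,t}$ is a fresh uniform sign, independent of the past and of the current states. We may therefore treat these signs, together with the probes and their keys, as part of the policy's randomness.

Conditionally on that randomness, the policy is a deterministic function of the state history of $\mathcal P$. We argue under this conditioning and then average. For the analysis, we let the state process continue past round $T$ with no further refreshes.

*Step 2: the trainer.* Each cell has a score, initially 0, and is *active* while its score is at most $\sigma$. The trainer runs $k$ episodes. At the start of an episode, it quits and freezes all states if fewer than $N/2$ cells are active. Otherwise it picks $J$ disjoint blocks of $k$ active cells, all in the same state. Each block receives an independent copy of $(\xi,x_1,\dots,x_k)$ from Lemma 3.1. *Push $j$* flips the cells of block $j$ that have $x_i=1$.

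An episode starts in stage 0. In a round that begins in stage $j<J$, the trainer makes push $j+1$ and enters stage $j+1$ with probability $\eta_j$. Otherwise it changes no state. The policy then decides, with the following effects.

- A refresh in stage 0 does not affect the trainer.
- A refresh in stage $j\ge1$ ends the episode, which is then *caught in stage $j$*. Each cell of block $j$ adds its $\chi_i$ to its score.
- If the round of push $J$ has no refresh, the trainer undoes all $J$ pushes in one extra round, and the episode ends.

In every case, the cached and current states agree when the next episode starts.

*Step 3: catching episodes raises the scores of probed cells.* Let $A_0\le R$ be the expected number of refreshes in stage 0. For $j\ge1$, let $A_j$ be the expected number of episodes caught in stage $j$. Let $\Delta_j$ be the expected total score that these episodes give to cells of $\mathcal P$. We claim that
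$$A_{j+1}\le\frac{\eta_j}{\eta_{j+1}-\eta_j}A_j+\Delta_{j+1}\qquad(0\le j<J).\tag{5}$$

Divide stage $j$ into *waits*, each ending at the next push or refresh. For $j=0$, a wait begins at the start of an episode and after each refresh in stage 0. For $j\ge1$, it begins after the round of push $j$, if that round has no refresh.

Condition on the history at the start of a wait. Let $w\in\{1,2,\dots,\infty\}$ be the round of the wait in which the policy would refresh if the states of $\mathcal P$ stayed fixed. The wait contributes $(1-\eta_j)^w$ to $A_j$.

Push $j+1$ occurs in round $t\le w$ of the wait with probability $\eta_j(1-\eta_j)^{t-1}$. Given this, the probability of being caught in stage $j+1$ is a function $g$ of the flips of the probed cells in block $j+1$. If none of them flips, the policy sees no change. Hence $g(0)=(1-\eta_{j+1})^{w-t}$, with $0^0=1$ and with $g(0)=0$ when $w=\infty$.

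By Lemma 3.1, the contribution of the wait to $A_{j+1}-\Delta_{j+1}$ is
$$\sum_{t\le w}\eta_j(1-\eta_j)^{t-1}(1-\eta_{j+1})^{w-t}\le\frac{\eta_j}{\eta_{j+1}-\eta_j}(1-\eta_j)^w.$$
Summing over waits proves (5).

The coefficient in (5) equals $1/2$ for $j\ge1$, and is at most $3^J\eta_0/2$ for $j=0$. Summing (5) and using (4) gives
$$\sum_{j\ge1}A_j\le3^J\eta_0R+2\sum_j\Delta_j\le0.01k+2\sum_j\Delta_j.\tag{6}$$

*Step 4: scores are limited.* A cell's score is at most $\sigma$ before its last increment. Its final score is therefore at most $2\sigma$ plus the sum of $\chi_i\mathbf 1\{\chi_i>\sigma\}$ over the at most $k$ blocks that ever contain it. By Lemma 3.1 and $J\le\sqrt{k/J}$,
$$\sum_j\Delta_j\le n\Big(2\sigma+\frac{4k}{\sigma^2}\Big)\le20.04\,n\sqrt{k/J}\le0.041k.$$
By (6), some fixed episode $e$ is caught with probability at most $0.1$.

The flips of unprobed cells do not affect the stage in which the current episode is caught. So the score of each unprobed cell is a martingale over episodes. Each episode scores at most $k$ cells, so the second moments of these final scores sum to at most $4k^2$.

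The expected number of inactive cells at the end is therefore at most $n+4k^2/\sigma^2\le N/50$. By Markov's inequality, the trainer quits with probability at most $0.04$.

*Step 5: a violation within budget.* Sample the variables $x_i$ of episode $e$ in advance. Their average over all $J$ blocks has mean $1/3$ and variance
$$\frac1J\Big(\frac4{45}+\frac2{15k}\Big)\le0.01.$$
So the average exceeds $1/12$, except with probability $0.16$. Suppose it does, and episode $e$ runs without being caught. The blocks have total mass $p/4$ and share one state, so (2) gives $|\mathrm{AoInt}_t|>p/192>\Gamma$ at push $J$.

The expected duration of all episodes is at most $k(1/\eta_0+3^J/2)\le0.02H$. Let $\widehat p$ be the empirical mass of all cells. By (2) and the Cauchy–Schwarz inequality, an episode has variation at most $\sqrt{J\widehat p}+\sqrt{\widehat p}$. The expected total variation is thus at most $2k\sqrt{Jp}\le0.02W$.

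Hence the horizon and the budget are each exceeded with probability at most $0.02$. A violation occurs within budget with probability at least
$$1-0.1-0.04-0.16-0.02-0.02>1/2,$$
which is the desired contradiction. ∎

The calculation in Step 5 also bounds the population KL variation by $W/50$ on every run. So the lower bound does not depend on measuring the budget empirically.

## 4 Algorithm Design

We now match Theorem 3.1. A refresh that immediately follows a change on very few probes reveals those probes, so the response to such changes must be spread over time. Changes shared by many probes can be answered at once. Our policy sorts changes by how widely they are shared and gives each class its own clock.

### 4.1 Multi-Clock Age-of-Intelligence Synchronization

Powers of two may have negative exponents. Let $\gamma$ be the largest power of two not exceeding $\delta\Gamma/1224$, and now put $n=\gamma M$. Let $t_0=\lceil2H/R\rceil$, and let $L$ be the least power of two with $L\ge\max\{1,\ln(t_0+1)\}$. Define
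$$\mathcal L=\{\gamma,2\gamma,4\gamma,\dots,L\},\qquad\beta_\ell=(\gamma/\ell)^{1/2}+(\ell/L)^{1/8},\qquad\psi(x)=\max\{0,\min\{x,4-x\}\}.$$
Summing two geometric series gives $\sum_{\ell\in\mathcal L}\beta_\ell<16$.

Probe $j$ receives a secret weight $u_j^2$, where the $u_j$ are independent and uniform on $[0,1]$. A *phase* consists of the rounds after one installation, up to and including the next refresh. Number the rounds of a phase $t=1,2,\dots$. For $b\in\{1,\frac12,\frac14,\dots\}$, define the capped increments and their weighted masses by
$$e_{j,t}=\min\Big\{d_t(s_j),\,1-\sum_{i<t}e_{j,i}\Big\},\qquad m_{t,b}=\frac1n\sum_{j:\ b/2<e_{j,t}\le b}u_j^2e_{j,t},\qquad m_t=\sum_bm_{t,b}.$$

Each $\ell\in\mathcal L$ has a clock
$$r^\ell_t=\frac1{\beta_\ell}\sum_{i\le t}y_i^\ell,\qquad\text{where}\quad y_t^\ell=\sum_b\frac b\ell\,\psi\Big(\frac{\ell m_{t,b}}b\Big)^2.\tag{7}$$
One further clock, indexed by $*$, smooths the changes that touch few probes:
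$$r_t^*=\frac1L\ln\sum_{i=0}^te^{LY_i},\qquad\text{where}\quad Y_t=\sum_{i=1}^ty_i^*,\quad y_t^*=\sum_b\frac bL\,\psi\Big(\frac{Lm_{t,b}}b\Big).\tag{8}$$
All clocks start at 0 and are nondecreasing. In bounds stated for all clocks, read $\ell=L$ and $\beta_\ell=1$ for clock $*$.

**Algorithm 1 (Clock-AoIntSync).**

1. Draw $u_1,\dots,u_M$ once.
2. At the start of each phase, reset the clocks. Give each an independent threshold with density $\rho(x)=2\sin^2(\pi x)\mathbf 1\{2\le x\le3\}$.
3. In each round, update (7) and (8). A clock *rings* if it has reached its threshold.
4. Refresh if some clock rings or the phase has lasted $t_0$ rounds.

**Theorem 4.1 (Matching Upper Bound).** For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose that $\Gamma\le1$, $W\ge\sqrt\Gamma$, $\Lambda\ge1$, $R\ge C_\delta W/\Gamma$, and $M\ge C_\delta M^*$. Then Algorithm 1 is $(\Gamma,R,\delta)$-fresh for every model family, and its refresh bound holds almost surely.

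The proof has three parts. We first show that the policy is accurate on the weighted probes. We then bound the information that its decisions reveal about the weights. Finally, we transfer accuracy to $\mu$ by setting one weight to zero, which turns that probe into an unused sample.

Call a clock *armed* if its value exceeds 2.

**Lemma 4.1 (Coverage and Price).** In round $t\le t_0$ of a phase:

(a) if all clocks are at most 3, then $\sum_{i\le t}m_i\le51$;

(b) if clock $\ell$ is armed, then the phase has accumulated variation at least $\beta_\ell\sqrt{\gamma\ell}/16\ge\gamma/16$.

*Proof.* From (8) and the choice of $L$, we have $Y_t\le r_t^*\le Y_t+1$.

(a) If $m_{i,b}\le2b/L$, then its term in $y_i^*$ equals $m_{i,b}$. Otherwise $\gamma\le b/m_{i,b}<L/2$, because $m_{i,b}\le Mb/n$. Then some $\ell\in\mathcal L$ has $\ell m_{i,b}/b\in[1,2)$, and the corresponding term of $y_i^\ell$ is at least $m_{i,b}$. Hence
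$$\sum_{i\le t}m_i\le Y_t+\sum_{\ell\in\mathcal L}\beta_\ell r_t^\ell\le3+48.$$

(b) Let $v_i=n^{-1}\sum_je_{j,i}^2$. Then $m_{i,b}\le2v_i/b$, and $v_i\le\widehat C_i^{\,2}/\gamma$ by (1). Since $\psi(x)\le\min\{2,x\}$, every clock satisfies
$$y_i^\ell\le\sum_b\min\Big\{\frac{4b}\ell,\frac{4v_i}b\Big\}\le16\sqrt{v_i/\ell}\le\frac{16\,\widehat C_i}{\sqrt{\gamma\ell}}.$$
The middle inequality splits the sum at $b=\sqrt{\ell v_i}$. An armed clock has $\sum_{i\le t}y_i^\ell\ge\beta_\ell$, which proves the claim. ∎

### 4.2 Information Revealed by Refresh Times

Fix the probes and the trainer's randomness. For a finite random variable $X$ with law $P_u$, define the Fisher information
$$I_j(X)=\sum_{x:P_u(x)>0}\frac{(\partial_jP_u(x))^2}{P_u(x)},\qquad I(X)=\sum_jI_j(X),$$
where $\partial_j=\partial/\partial u_j$. We use two standard properties. Applying a function to $X$ does not increase $I$. Also, the chain rule $I(X,X')=I(X)+\mathbb E\,I(X'\mid X)$ holds.

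There are finitely many decision histories. Along each one, the clocks are Lipschitz in $u$ and smooth near almost every $u$. We work at such an interior point. There, a nonnegative quantity that vanishes also has zero gradient, so we may omit terms of the form $0/0$.

The *energy* of a clock over $K$ rounds is
$$\mathcal E=\sum_{t\le K}\frac{\|\nabla\lambda_t\|^2}{\lambda_t},\qquad\lambda_t=r_t-r_{t-1}.$$

**Lemma 4.2 (Energy Controls Leakage).** Suppose that $r_K\le3$. Let $\tau$ be the first round $t\le K$ in which the clock rings, or $K+1$ if there is none. Then $I(\tau)\le1700\,\mathcal E$.

*Proof.* The density $\rho$ is continuously differentiable, with $\rho\le2$ and $(\rho')^2\le8\pi^2\rho$. For $x\in[0,1]$, put $r_{t,x}=r_{t-1}+x\lambda_t$. By Cauchy–Schwarz,
$$\|\nabla r_{t,x}\|^2\le\Big(\sum_{i\le K}\|\nabla\lambda_i\|\Big)^2\le3\mathcal E.$$
For $t\le K$, we have $P_t:=\Pr(\tau=t)=\int_0^1\lambda_t\,\rho(r_{t,x})\,dx$. Cauchy–Schwarz applied to this integral gives
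$$\frac{\|\nabla P_t\|^2}{P_t}\le\int_0^1\Big(2\rho\,\frac{\|\nabla\lambda_t\|^2}{\lambda_t}+2\lambda_t\frac{(\rho')^2}\rho\|\nabla r_{t,x}\|^2\Big)dx\le4\frac{\|\nabla\lambda_t\|^2}{\lambda_t}+48\pi^2\lambda_t\mathcal E.$$
These terms sum to at most $(4+144\pi^2)\mathcal E$.

Finally, $P_{K+1}=\int_{r_K}^3\rho$. Since $\rho'$ is supported on an interval of length 1, we have $\rho(r_K)^2=(\int_{r_K}^3\rho')^2\le8\pi^2P_{K+1}$. The last outcome therefore contributes at most $24\pi^2\mathcal E$. ∎

**Lemma 4.3 (Energy of the Clocks).** If all clocks are at most 3 in round $K\le t_0$, then clock $\ell$ has energy at most $816\,\ell/(\beta_\ell n)$.

*Proof.* Let $\ell\in\mathcal L$. Each probe occurs in at most one term of $y_t^\ell$, and $|\psi'|\le1$. Hence
$$\|\nabla y_t^\ell\|^2\le\sum_b16\,\psi\Big(\frac{\ell m_{t,b}}b\Big)^2\frac{b\,m_{t,b}}n\le\frac{16\,\ell\,m_t}n\,y_t^\ell.$$
Since $\lambda_t=y_t^\ell/\beta_\ell$, Lemma 4.1(a) gives the bound.

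For clock $*$, fix $j$ and put
$$D_j=\sum_{t\le K}|\partial_jy_t^*|,\qquad\alpha_t=1-e^{-L\lambda_t},\qquad\varepsilon_t=\partial_jY_t-\partial_jr^*_{t-1}.$$
The number $\alpha_t$ is the relative weight of the last term of the sum defining $r_t^*$. Differentiating (8) therefore gives
$$\partial_j\lambda_t=\alpha_t\varepsilon_t,\qquad\varepsilon_1=\partial_jy_1^*,\qquad\varepsilon_{t+1}=(1-\alpha_t)\varepsilon_t+\partial_jy_{t+1}^*.$$
The recursion implies $|\varepsilon_t|\le D_j$ and, by telescoping, $\sum_{t\le K}\alpha_t|\varepsilon_t|\le D_j$. Since $\alpha_t\le L\lambda_t$,
$$\sum_{t\le K}\frac{(\partial_j\lambda_t)^2}{\lambda_t}\le L\sum_{t\le K}\alpha_t\varepsilon_t^2\le LD_j^2.$$
Now $D_j\le(2u_j/n)\sum_te_{j,t}$ and $\sum_te_{j,t}\le1$. Thus $\sum_jD_j^2\le(4/n)\sum_tm_t\le204/n$. ∎

Let $\zeta$ be the first round of the whole run with $W_\zeta>2W$, or $T+1$ if there is none. Let $Z$ be the sequence of decisions before round $\zeta$. The model $\theta_t$ is determined by earlier decisions, and hence so is the event $\{\zeta=t\}$.

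**Proposition 4.1 (Variation Controls Leakage).** There is an absolute constant $C$ such that, for almost every $u$,
$$I(Z)\le\mathcal I:=\frac{C\,W\sqrt L}{M\gamma^{3/2}}.$$

A clock reveals nothing until it is armed, and arming it costs variation. The proof charges the leakage of each clock to that cost.

*Proof.* Fix $u$ and condition on the earlier phases. Consider the models that the trainer would produce if the current phase had no refresh. They do not depend on $u$, and they determine the clocks of the phase as functions of $u$.

On this continuation, let $K\ge0$ be the number of initial rounds that precede both $\zeta$ and the timeout round, and in which all clocks are at most 3. For all weights near $u$, round $K+1$ either lies outside $Z$ or forces a refresh. So this phase's part of $Z$ is a function of the record of which clocks ring, kept until the first ring or round $K$.

Let $\tau^\ell$ be the variable of Lemma 4.2 for clock $\ell$. These variables are independent. Let $\iota_t^\ell$ be the information in $\mathbf 1\{\tau^\ell=t\}$ given $\tau^\ell\ge t$. By the chain rule, the record has information
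$$\sum_\ell\sum_{t\le K}\Pr(\text{the phase reaches }t)\,\iota_t^\ell .$$

Let $t_\ell$ be the first round in which clock $\ell$ is armed. If there is no such round up to $K$, the clock contributes nothing. Otherwise $\iota_t^\ell=0$ for $t<t_\ell$, and $\Pr(\tau^\ell\ge t_\ell)=1$. For $t\ge t_\ell$, independence then gives
$$\Pr(\text{reach }t)\le\Pr(\text{reach }t_\ell)\,\Pr(\tau^\ell\ge t).$$
The chain rule also gives $\sum_t\Pr(\tau^\ell\ge t)\,\iota_t^\ell=I(\tau^\ell)$. By Lemmas 4.2 and 4.3, clock $\ell$ contributes $O(\ell/(\beta_\ell n))$ times the probability that it is armed in this phase before round $\zeta$.

By Lemma 4.1(b), this happens in at most $32W/(\beta_\ell\sqrt{\gamma\ell})$ phases. The chain rule over phases now yields
$$I(Z)=O\Big(\frac W{n\sqrt\gamma}\sum_\ell\frac{\sqrt\ell}{\beta_\ell^2}\Big).$$
Since $\sqrt\ell/\beta_\ell^2\le\sqrt L\,(\ell/L)^{1/4}$, the sum is $O(\sqrt L)$. ∎

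### 4.3 From Probes to the Population

*Proof of Theorem 4.1.* There are at most $H/t_0\le R/2$ timeouts. A ringing clock is almost surely armed, so Lemma 4.1(b) allows at most $16W/\gamma\le R/2$ other refreshes within budget. It remains to bound the failure probability, and we may fix the trainer's randomness.

*Step 1: removing one weight.* Write $\Pr^j$ and $\mathbb E^j$ for the experiment in which $u_j$ is set to 0. Let $\epsilon_j$ be the mean of $I_j(Z)$ over the probes and weights, so $\sum_j\epsilon_j\le\mathcal I$. Every function $F\in[0,1]$ of $Z$ and the probes satisfies
$$\mathbb EF\le2\,\mathbb E^jF+\epsilon_j/2,\qquad\mathbb E^jF\le6\,\mathbb E[u_j^2F]+\epsilon_j/2.\tag{9}$$

To see this, fix the probes and the other weights, and let $G(u_j)$ be the conditional mean of $F$. This function is Lipschitz, and Cauchy–Schwarz gives $(G')^2\le G\,I_j(Z)$ almost everywhere. Integrate the derivative of $\sqrt{G+\eta}$ and let $\eta\downarrow0$. For all $x,x'\in[0,1]$, this gives
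$$\big(\sqrt{G(x)}-\sqrt{G(x')}\big)^2\le\frac14\int_0^1I_j\,du_j,\qquad\text{so}\qquad G(x)\le2G(x')+\frac12\int_0^1I_j\,du_j .$$
For the first part of (9), take $x'=0$ and $x$ uniform. For the second, take $x=0$ and give $x'$ the density $3x'^2$.

*Step 2: a test for failure.* Let $\nu$ be the first round with $\mathbb E_\mu f_\nu>\Gamma$, and write $f=f_\nu$. If there is none, put $\nu=\infty$ and $f=0$. By (1), it suffices to bound the probability of
$$B=\{\nu\le T,\ W_\nu\le W\}.$$
This event is determined by $Z$ and the probes.

Let $W_t^{-j}$ be $W_t$ with the term of probe $j$ deleted from each $\widehat C_r$. Put $B_j=\{\nu\le T,\ W_\nu^{-j}\le W\}$, so $B\subseteq B_j$. Define
$$F_j=\begin{cases}f(s_j)&\text{if }\nu<\zeta,\\ \mathbf 1\{\zeta\le T,\ W_\zeta^{-j}\le W\}&\text{otherwise.}\end{cases}$$
This is a function of $Z$ and the probes. Because $W_t^{-j}$ is nondecreasing in $t$, we have $F_j\ge f(s_j)\mathbf 1_{B_j}$.

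When $u_j=0$, the policy does not use $s_j$. Thus $(f,B_j)$ is independent of $s_j$, and
$$\mathbb E^jF_j\ge\Gamma\,{\Pr}^j(B_j)\ge\Gamma\,{\Pr}^j(B).\tag{10}$$

*Step 3: the tests are small in the real experiment.* Suppose that $\nu<\zeta$. Round $\nu$ has no refresh, so all clocks are at most 3. By (1), $f(s_j)$ is at most the sum of the $e_{j,t}$ in the phase so far. Lemma 4.1(a) then gives $\sum_ju_j^2F_j\le51n$.

Otherwise, at most one $F_j$ is nonzero. Indeed, the inequality $\sqrt v-\sqrt{v-x}\le x/\sqrt v$, applied in each round, gives $\sum_j(W_\zeta-W_\zeta^{-j})\le W_\zeta$. Each $j$ with $F_j=1$ contributes more than $W_\zeta/2$ to this sum. In both cases,
$$\sum_ju_j^2F_j\le51\gamma M+1.\tag{11}$$

By (9) and (10), we have $\Pr(B)\le(12\,\mathbb E[u_j^2F_j]+2\epsilon_j)/\Gamma$ for each $j$. Averaging over $j$ and using (11) gives
$$\Pr(B)\le\frac{612\gamma}\Gamma+\frac{12}{M\Gamma}+\frac{2CW\sqrt L}{M^2\gamma^{3/2}\Gamma}.$$
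The first term is at most $\delta/2$. Moreover, $\gamma=\Theta(\delta\Gamma)$, $L=O(\Lambda)$, and $M^*\ge1/\Gamma$. So the other two terms sum to at most $\delta/2$ when $C_\delta$ is large. ∎

**Corollary 4.1 (Probe–Refresh Tradeoff).** Fix $\delta\in(0,1/2]$. Under (3) and $R\ge C_\delta W/\Gamma$, the least number of probes that permits a $(\Gamma,R,\delta)$-fresh policy for every model family is
$$\Theta\big(W^{1/2}\,\Gamma^{-5/4}\,\log^{1/4}(H/R)\big).$$

Equivalently, within this range, the least achievable fraction of refresh rounds is
$$R/H=\exp\big(-\Theta(M^4\Gamma^5/W^2)\big).$$
With $\Gamma=\sqrt{cW/H}$ and $R=C_\delta W/\Gamma$, Algorithm 1 recovers the joint cost $H\Gamma+cR=O(\sqrt{cHW})$ of [1] under feedback. This holds on the rounds within budget, with probability at least $1-\delta$.

*Proof.* Condition (3) implies the remaining hypotheses of Theorem 4.1. Combine that theorem with Theorem 3.1. ∎

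## 5 Conclusion

Refresh times alone let a trainer wear out a fixed probe set. We determined, up to constant factors, the number of probes needed to maintain the per-round AoInt guarantee of [1] under this feedback. In the setting of Table 1, it is polynomially larger than the number needed without feedback and polynomially smaller than the number KL-AoIntSync needs.

Our constants are not optimized, and tightness is proved for fixed $\delta$ in the range of Corollary 4.1. The lower bound uses high-dimensional softmax models and concerns freshness in every round. The optimal dependence on $\delta$ and on the model dimension remains open, as does the probe complexity when only cumulative regret must be controlled.
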